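\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\ADB}{A^{\mathrm{DB}}}
\newcommand{\thetahat}{{\widehat\theta}}
\newcommand{\elb}{\underline{e}}
\DeclareMathOperator{\Expl}{Expl}

\title{A short proof of the exploitability bound for\\ orthogonal equilibrium learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents can be evaluated context by context by learning the equilibrium of a preference game from logged feedback. For the learner \textsc{NashEval}, Ma et al.\ (2026) bound the average exploitability by four times the best value in the policy class, four times a uniform deviation, and a remainder in which nuisance errors appear only at higher order. We give a shorter, self-contained proof of this theorem. The key step evaluates a single best response in both the true and the estimated game, which shows that the \emph{square root} of exploitability is Lipschitz in the payoff matrix. The theorem then follows from the triangle inequality and the standard bias identity for debiased estimators. The argument also gives a bound on the square-root scale with leading constant one.
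\end{abstract}

\section{Introduction}

Which agent is best often depends on the prompt, the task, or the user, and the preferences of a population may contain cycles. Ma et al.~\cite{Ma} handle both issues with \textsc{NashEval}. It estimates a contextual payoff matrix by debiased regression and then fits a policy by minimizing a regularized gap function. Their main guarantee \cite[Theorem~3]{Ma} is an \textbf{error bound for the average exploitability} of the fitted policy. Its difficulty is that a payoff error moves the gap at first order, whereas the bound may contain only the square of that error.

In this paper, we remove this difficulty by a change of scale. For the square root of the gap, an ordinary first-order perturbation bound is all that is needed, and such a bound follows from one best response. The true and the estimated objectives are then uniformly close, so a near-minimizer of one is a near-minimizer of the other. Squaring once, at the end, gives the theorem.

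Our main \textbf{contributions} are: \textbf{(i)}~We prove the exploitability bound of \cite{Ma} under its original assumptions and with both of its constants $4$, without using any result of that paper. \textbf{(ii)}~We obtain it from a deterministic inequality with leading constant one. Thus, as the estimation errors vanish, the learner matches the best policy in its class even when the class is misspecified.

\section{Related work}

\textbf{Exploitability bounds:} The closest work is the original proof \cite[Appendix~J.8]{Ma}, which is the only one we know of. It applies strong concavity along the segment from a policy to each opponent strategy, introduces a mixing weight $\alpha$, and maximizes a quadratic in the length of the segment. With $\alpha=1/2$, this compares the true and estimated gaps up to a factor $2$ in each direction. The authors note that other weights bring this factor close to one. Optimizing over $\alpha$ as a further step would also give our Lemma~\ref{lem:root}, with half the constant. We reach the lemma without any of these steps (see Table~\ref{tab:compare}). For KL-regularized games, Zhang et al.~\cite{Zhang} bound the duality gap by a squared payoff error through the stability of equilibria. That argument concerns the exact equilibrium of the estimated game, rather than a minimizer over an arbitrary policy class.

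\textbf{Self-bounding losses:} The ideas behind our key step come from supervised learning. As a function of the payoff vector, the regularized gap is a Fenchel--Young loss~\cite{Blondel}. For strongly convex regularizers, such a loss dominates the squared distance to the regularized prediction; see \cite[Proposition~3]{Blondel} and \cite[Section~2.2]{Sakaue}. This is an instance of the self-bounding property used by Srebro et al.~\cite{Srebro}. Zhou et al.~\cite{Zhou} study square-root Lipschitz losses and compare the square roots of risks. We apply these ideas to payoff perturbations and prove everything that we use.

\textbf{Debiased learning:} Second-order bias identities are standard in debiased and orthogonal learning~\cite{Chernozhukov,Foster,Kennedy}. Our Lemma~\ref{lem:payoff} is the calculation of \cite[Appendix~J.5]{Ma}, written with the mean value theorem. We include it for completeness and claim no novelty for it.

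\begin{table}[ht]
\centering
\caption{From payoff error to exploitability in the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Ma et al.~\cite{Ma}} & \textbf{This paper}\\
\midrule
Opponents of a strategy $p$ & all mixtures $(1-\alpha)p+\alpha q$ & one best response\\
Auxiliary optimization & over the distance $\|p-q\|$ & none\\
Norms of the payoff error & dual, induced, and Frobenius & Frobenius\\
Comparison of the two risks & factor $2$ in each direction & triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Regularized game:} Let $\Delta_K$ be the simplex of distributions over $K$ agents. Let $\Omega$ be a regularizer that is $\kappa$-strongly convex on $\Delta_K$ with respect to a norm $\|\cdot\|$. For $p\in\Delta_K$ and $B\in\R^{K\times K}$, the \emph{regularized gap} is
\begin{equation}
G(p;B)=\max_{q\in\Delta_K}\big\{\langle Bp,\,q-p\rangle+\Omega(p)-\Omega(q)\big\}.
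\label{eq:gap}
\end{equation}
We call a maximizer a \emph{best response} to $p$. The choice $q=p$ shows that $G\ge0$. For skew-symmetric $B$, the gap vanishes exactly when $(p,p)$ is an equilibrium of the zero-sum game with payoff $p^\top Bq-\Omega(p)+\Omega(q)$. We set
\[
c=\max_{\|u\|\le1}\|u\|_2,\qquad \lambda=c\sqrt{2/\kappa}.
\]
For the Euclidean norm and the $\ell_1$ norm, $c=1$.

\section{Equilibrium learning from selective feedback}

We recall the model and the learner of \cite{Ma}.

\textbf{Setting:} $\bullet$~\emph{Menus}: A menu $m$ is a set of agents shown together. For $j\ne k$, we write $\Q_{jk}$ for the finite collection of menus that contain both $j$ and $k$. $\bullet$~\emph{Feedback}: In context $X\sim P_X$, the indicator $S^m$ records whether menu $m$ is shown, and $Z^m_{jk}=-Z^m_{kj}\in\{-1,0,1\}$ is the verdict on $j$ against $k$ in that menu. $\bullet$~\emph{Logged data}: We observe $n$ copies of $O=(X,(S^m)_m,(S^mZ^m_{jk})_{m,j,k})$.

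\begin{definition}[Payoff and exploitability]
Fix smooth, odd aggregators $f_{jk}=f_{kj}:[-1,1]^{\Q_{jk}}\to[-1,1]$. The contextual payoff matrix $A(x)$ has zero diagonal and entries
\[
A_{jk}(x)=f_{jk}\Big(\big(\E[Z^m_{jk}\mid X=x]\big)_{m\in\Q_{jk}}\Big).
\]
The average exploitability of a policy $x\mapsto\pi(x)\in\Delta_K$ is $\Expl(\pi)=\E_X\,G(\pi(X);A(X))$.
\end{definition}

\textbf{Nuisances:} The true nuisances are the regressions $\mu^m_{0,jk}(x)=\E[Z^m_{jk}\mid X=x,S^m=1]$ and the propensities $e^m_0(x)=P(S^m=1\mid X=x)$. For a candidate $\eta=(\mu,e)$, we write $\mu_{jk}=(\mu^m_{jk})_{m\in\Q_{jk}}$, $\Delta\mu=\mu-\mu_0$, and $\Delta e=e-e_0$.

\begin{definition}[Debiased payoff]
For $j\ne k$, define the pseudo-outcome
\begin{equation}
\Gamma_{jk}(O;\eta)=f_{jk}(\mu_{jk}(X))+\sum_{m\in\Q_{jk}}\partial_mf_{jk}(\mu_{jk}(X))\,\frac{S^m}{e^m(X)}\big\{Z^m_{jk}-\mu^m_{jk}(X)\big\}.
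\label{eq:pseudo}
\end{equation}
With $\eta$ held fixed, set $\ADB_{jk}(x;\eta)=\E[\Gamma_{jk}(O;\eta)\mid X=x]$ and $\ADB_{jj}=0$.
\end{definition}

\textbf{Procedure:} \textbf{(1)}~The learner cross-fits nuisances $\widehat\eta_1,\dots,\widehat\eta_{K_{\mathrm{CF}}}$, one per fold. It then regresses the pseudo-outcomes on $X$ to obtain a matrix $\Ahat(x)$ with zero diagonal. The target of this regression and its error are
\[
\bar A(x)=\frac1{K_{\mathrm{CF}}}\sum_{b=1}^{K_{\mathrm{CF}}}\ADB(x;\widehat\eta_b),
\qquad
e_A=\max_{j,k}\|\Ahat_{jk}-\bar A_{jk}\|_{L_2(P_X)}.
\]
\textbf{(2)}~Given a policy class $\{\pi_\theta:\theta\in\Theta\}$, the learner returns a minimizer $\thetahat$ of $\Lhat_n$, where
\[
\Lhat_n(\theta)=\frac1n\sum_{i=1}^nG(\pi_\theta(X_i);\Ahat(X_i)),
\qquad
\Lhat(\theta)=\E_X\,G(\pi_\theta(X);\Ahat(X)).
\]
We write $\varepsilon_n=\sup_{\theta\in\Theta}|\Lhat(\theta)-\Lhat_n(\theta)|$ for the uniform deviation.

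\section{Exploitability on the square-root scale}

\textbf{Overview:} Section~\ref{sec:naive} motivates the square root with an example. Sections~\ref{sec:stage1} and~\ref{sec:stage2} give one lemma for each stage of the learner, and Section~\ref{sec:guarantees} combines them. The assumptions are listed in Appendix~\ref{app:assumptions}.

\subsection{Why comparing the gaps directly is not enough}
\label{sec:naive}

\textbf{Two agents.} Let $\Omega=\frac12\|\cdot\|_2^2$, let $p_a=(\frac12+a,\frac12-a)$ with $|a|\le\frac12$, and let $B_\beta=\left(\begin{smallmatrix}0&\beta\\-\beta&0\end{smallmatrix}\right)$ with $|\beta|\le1$. Then
\begin{equation}
G(p_a;B_\beta)=\max_{|b|\le1/2}\big\{\beta(b-a)+a^2-b^2\big\}=(a-\beta/2)^2.
\label{eq:example}
\end{equation}
Replacing $B_0$ by $B_\beta$ changes the gap by $\beta^2/4-a\beta$. Hence, no uniform bound on the difference of the gaps can be of order $\beta^2$.

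\textbf{Key idea: take square roots.} In Eq.~\eqref{eq:example}, the gap is a squared distance, and its square root moves by at most $|\beta|/2$. We show below that a bound of this kind holds in every strongly regularized game.

\subsection{Stage 1: Error of the payoff matrix}
\label{sec:stage1}

\begin{lemma}[Payoff error]
\label{lem:payoff}
Under Assumptions~\ref{ass:id}--\ref{ass:smooth}, \ref{ass:cf}, and~\ref{ass:rates},
\[
\max_{j,k}\|\Ahat_{jk}-A_{jk}\|_{L_2(P_X)}\le e_A+O_p\big(r_\mu^2+\elb^{-1}r_\mu r_e\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:payoff}.
\end{proof}

\subsection{Stage 2: Sensitivity of the gap}
\label{sec:stage2}

\begin{lemma}[The square root of the gap is Lipschitz]
\label{lem:root}
Under Assumptions~\ref{ass:smooth}(ii) and~\ref{ass:convex}, for all $p\in\Delta_K$ and $B,B'\in\R^{K\times K}$,
\[
\Big|\sqrt{G(p;B)}-\sqrt{G(p;B')}\Big|\le\lambda\,\|B-B'\|_F.
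\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:root}.
\end{proof}

Intuitively, a payoff error matters only in proportion to the distance from $p$ to its best response, and strong convexity keeps that distance below $\lambda\sqrt{G}$.

\subsection{Theoretical guarantees}
\label{sec:guarantees}

Part~(ii) of the following theorem is Theorem~3 of \cite{Ma}.

\begin{theorem}[Error bound for average exploitability]
\label{thm:main}
Let Assumptions~\ref{ass:id}--\ref{ass:rates} hold, and set $\delta_n=\lambda\,(\E_X\|\Ahat(X)-A(X)\|_F^2)^{1/2}$. (i)~For every realization of the data,
\begin{equation}
\sqrt{\Expl(\pi_\thetahat)}\le\inf_{\theta\in\Theta}\sqrt{\Expl(\pi_\theta)}+\sqrt{2\varepsilon_n}+2\delta_n.
\label{eq:root-oracle}
\end{equation}
(ii)~Consequently,
\begin{equation}
\Expl(\pi_\thetahat)\le4\inf_{\theta\in\Theta}\Expl(\pi_\theta)+4\sup_{\theta\in\Theta}\big|\Lhat(\theta)-\Lhat_n(\theta)\big|
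+O_p\!\left(\frac{K^2}{\kappa}\big\{e_A^2+r_\mu^4+\elb^{-2}r_\mu^2r_e^2\big\}\right).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{corollary}[Rate without realizability]
\label{cor:rate}
Suppose also that $\kappa$ is fixed, $\varepsilon_n=O_p(n^{-1/2})$, and $e_A+r_\mu^2+\elb^{-1}r_\mu r_e=O_p(n^{-1/4})$. Then
\[
\sqrt{\Expl(\pi_\thetahat)}\le\inf_{\theta\in\Theta}\sqrt{\Expl(\pi_\theta)}+O_p(n^{-1/4}).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main} for both results.
\end{proof}

If the class contains the equilibrium policy, the infimum is zero, and we recover the quasi-oracle rate $\Expl(\pi_\thetahat)=O_p(n^{-1/2})$ of \cite{Ma}.

\begin{remark}[Constants]
As in \cite{Ma}, the constant in $O_p$ depends on the aggregators and on the norm $\|\cdot\|$. Its numerical factor is larger here than in the original proof, but its dependence on the norm is no worse. The norm enters our bound through $c^2$. It enters theirs through a constant $C_{\mathrm{mat}}$ with $\sup_{\|u\|,\|w\|\le1}\langle Bu,w\rangle^2\le C_{\mathrm{mat}}\|B\|_F^2$ for all $B$. Taking $B=uu^\top$ shows that $c^4\le C_{\mathrm{mat}}$. Their normalization $\|p\|\le1$ on $\Delta_K$, which we do not need, gives $c\ge1$ and thus $c^2\le C_{\mathrm{mat}}$.
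\end{remark}

\textbf{Conclusion.} On the square-root scale, the errors from approximation, sampling, and payoff estimation add up. The exploitability bound for orthogonal equilibrium learning is the square of this triangle inequality.

\appendix
\section{Proofs}

\paragraph{Notation and conventions.}
We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Both $\E_X$ and $\|\cdot\|_{L_2}=\|\cdot\|_{L_2(P_X)}$ integrate over a fresh context with all fitted objects held fixed. As in \cite{Ma}, the agents, menus, and aggregators do not vary with $n$, all quantities are measurable, and $O_p(R_n)$ with a random scale $R_n$ means $O_p(1)\,R_n$.

\subsection{Assumptions}
\label{app:assumptions}

These are Assumptions~1--6 of \cite{Ma}, without the clauses that we do not need.

\begin{assumption}[Identifiability]
\label{ass:id}
For all $j\ne k$, the set $\Q_{jk}$ is nonempty. For each $m\in\Q_{jk}$, we have $S^m\perp Z^m_{jk}\mid X$ and $e^m_0(X)\ge\elb>0$ almost surely.
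\end{assumption}

\begin{assumption}[Boundedness]
\label{ass:bounded}
The fitted regressions take values in a fixed bounded open interval $I\supset[-1,1]$, the fitted propensities are at least $\elb$, and the entries of $\Ahat$ lie in $L_2$.
\end{assumption}

\begin{assumption}[Smoothness]
\label{ass:smooth}
(i)~Each $f_{jk}$ extends to a differentiable function on $I^{\Q_{jk}}$ whose gradient is $L_f$-Lipschitz in $\|\cdot\|_2$. Since $I$ is bounded, it follows that $M_f:=\max_{j\ne k}\sup_u\|\nabla f_{jk}(u)\|_1<\infty$. (ii)~$\Omega$ is continuously differentiable near $\Delta_K$.
\end{assumption}

\begin{assumption}[Strong convexity]
\label{ass:convex}
There is $\kappa>0$ such that $\Omega(p)\ge\Omega(q)+\langle\nabla\Omega(q),p-q\rangle+\frac\kappa2\|p-q\|^2$ for all $p,q\in\Delta_K$.
\end{assumption}

\begin{assumption}[Cross-fitting]
\label{ass:cf}
The i.i.d.\ sample is split into a fixed number $K_{\mathrm{CF}}$ of folds, and $\widehat\eta_b$ is fitted outside fold $b$.
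\end{assumption}

\begin{assumption}[Nuisance rates]
\label{ass:rates}
There are deterministic $r_\mu,r_e\to0$ such that, for every fit $\widehat\eta_b$, pair $j\ne k$, and menu $m\in\Q_{jk}$,
\[
\big\|\,\|\Delta\mu_{jk}\|_2^2\,\big\|_{L_2}=O_p(r_\mu^2),
\qquad
\|\Delta e^m\,\Delta\mu^m_{jk}\|_{L_2}=O_p(r_\mu r_e).
\]
\end{assumption}

\subsection{Proof of Lemma~\ref{lem:payoff}}
\label{app:payoff}

\begin{proof}
We fix a pair $j\ne k$ and a fit $\eta=(\mu,e)=\widehat\eta_b$, and we suppress the context and the pair index. Assumption~\ref{ass:id} gives $\mu_0^m=\E[Z^m\mid X]$. Hence, $A_{jk}=f(\mu_0)$ and
\[
\E[S^m(Z^m-\mu^m)\mid X]=-e_0^m\Delta\mu^m=(\Delta e^m-e^m)\Delta\mu^m.
\]
By the mean value theorem, $f(\mu)-f(\mu_0)=\langle\nabla f(\xi),\Delta\mu\rangle$ for some $\xi$ on the segment from $\mu_0$ to $\mu$. Taking the conditional expectation in Eq.~\eqref{eq:pseudo} therefore gives
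\begin{align*}
|\ADB_{jk}(\cdot\,;\eta)-A_{jk}|
&=\Big|\langle\nabla f(\xi)-\nabla f(\mu),\Delta\mu\rangle+\sum_m\partial_mf(\mu)\frac{\Delta e^m\Delta\mu^m}{e^m}\Big|\\
&\le L_f\|\Delta\mu\|_2^2+M_f\,\elb^{-1}\max_m|\Delta e^m\Delta\mu^m|.
\end{align*}
There are finitely many menus, pairs, and folds. By Assumption~\ref{ass:rates}, the $L_2$ norm of the last line is thus $O_p(r_\mu^2+\elb^{-1}r_\mu r_e)$, uniformly over pairs and folds. Averaging over folds gives the same bound for $\|\bar A_{jk}-A_{jk}\|_{L_2}$, and we add $\|\Ahat_{jk}-\bar A_{jk}\|_{L_2}\le e_A$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:root}}
\label{app:root}

\begin{proof}
Write $g=G(p;B)$ and $g'=G(p;B')$. The claim is trivial if $g=g'$, so by symmetry we assume $g>g'\ge0$. Let $q$ be a best response to $p$ under $B$, i.e., a minimizer of $h=\Omega-\langle Bp,\cdot\rangle$ over the compact convex set $\Delta_K$. Minimality gives $\langle\nabla h(q),p-q\rangle\ge0$, so strong convexity yields
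\[
g=h(p)-h(q)\ge\tfrac\kappa2\|q-p\|^2,
\qquad\text{and hence}\qquad
\|q-p\|_2\le\lambda\sqrt g.
\]
The same $q$ is feasible in the maximum that defines $g'$. Since $\|p\|_2\le1$, we obtain
\[
g-g'\le\langle(B-B')p,\,q-p\rangle\le\|B-B'\|_F\,\lambda\sqrt g.
\]
Therefore, $\sqrt g-\sqrt{g'}\le(g-g')/\sqrt g\le\lambda\|B-B'\|_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}
\label{app:main}

\begin{proof}
\emph{Part (i).} The numbers $\Expl(\pi_\theta)^{1/2}$ and $\Lhat(\theta)^{1/2}$ are the $L_2$ norms of $G(\pi_\theta;A)^{1/2}$ and $G(\pi_\theta;\Ahat)^{1/2}$. The first is finite because $A$ is bounded and $\Omega$ is bounded on $\Delta_K$. Lemma~\ref{lem:root} and the triangle inequality in $L_2$ give
\[
\Big|\sqrt{\Expl(\pi_\theta)}-\sqrt{\Lhat(\theta)}\Big|\le\delta_n\qquad\text{for every }\theta\in\Theta.
\]
Since $\thetahat$ minimizes $\Lhat_n$, we also have $\Lhat(\thetahat)\le\Lhat(\theta)+2\varepsilon_n$ for every $\theta$. Hence,
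\[
\sqrt{\Expl(\pi_\thetahat)}
\le\sqrt{\Lhat(\thetahat)}+\delta_n
\le\sqrt{\Lhat(\theta)}+\sqrt{2\varepsilon_n}+\delta_n
\le\sqrt{\Expl(\pi_\theta)}+\sqrt{2\varepsilon_n}+2\delta_n.
\]
Taking the infimum over $\theta$ proves Eq.~\eqref{eq:root-oracle}.

\emph{Part (ii).} We square Eq.~\eqref{eq:root-oracle} and use $(u+v+w)^2\le2(u+w)^2+2v^2\le4u^2+2v^2+4w^2$:
\[
\Expl(\pi_\thetahat)\le4\inf_{\theta\in\Theta}\Expl(\pi_\theta)+4\varepsilon_n+16\delta_n^2.
\]
The payoff matrix has $K^2$ entries, so Lemma~\ref{lem:payoff} gives
\[
\delta_n^2\le\frac{2c^2K^2}{\kappa}\max_{j,k}\|\Ahat_{jk}-A_{jk}\|_{L_2}^2
=O_p\!\left(\frac{K^2}{\kappa}\big\{e_A^2+r_\mu^4+\elb^{-2}r_\mu^2r_e^2\big\}\right).
\]
This proves Eq.~\eqref{eq:main}. Under the conditions of Corollary~\ref{cor:rate}, both $\sqrt{2\varepsilon_n}$ and $\delta_n$ are $O_p(n^{-1/4})$, so the corollary follows from Eq.~\eqref{eq:root-oracle}.
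\end{proof}

\end{document}
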